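# Unknown Sensors Calibrate Themselves: Near-Optimal Uniform Recovery in Nonlinear Generative Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinear generative compressed sensing (GCS), a signal $x^*$ in the range of a Lipschitz generative model with $k$ inputs is observed through $y_i=f_i(a_i^\top x^*)$, $i\le m$. Each sensor has its own unknown link $f_i$, which stays the same for all signals. The best existing uniform guarantees need $\tilde O(k/\epsilon^2)$ sensors for accuracy $\epsilon$. We show that, for monotone links, the cost of not knowing the links disappears as the sensors are used. If the links have resolution $\Delta$ and the sensors have measured $N$ *unknown* signals in general position, then
$$\tilde O\Big(k\Big(1+\frac\Delta\epsilon\Big)\Big(1+\frac1{N\epsilon}\Big)\Big)$$
sensors recover *all* signals, up to one common translation and dilation. In particular, $\tilde O(k)$ sensors suffice for arbitrary strictly increasing links once $N\ge1/\epsilon$. We prove a lower bound that matches up to logarithmic factors and holds even when the $N$ signals are revealed. The upper bound combines a mistake bound for order comparisons with a rigidity estimate for point configurations.

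## 1 Introduction

Uniform guarantees matter in compressed sensing because one device must serve many signals. Chen, Scarlett, Ng and Liu [1] obtained them for generative priors when the sensors apply unknown random links, drawn once and then fixed. They showed that generalized Lasso recovers every signal from $\tilde O(k/\epsilon^2)$ measurements, so uniformity is cheap. Unknown links still appear expensive: linear sensors need only $\tilde O(k)$ measurements [2], and a known 1-bit quantizer needs $\tilde O(k/\epsilon)$ [8].

These guarantees decode each signal in isolation. But a device that serves many signals also accumulates readings, and those readings carry information about its links. This suggests the following question.

**Problem:** A single draw of $(a_i,f_i)_{i\le m}$ has been used to measure a batch of unknown signals $x_1,\dots,x_N$. The decoder knows neither the links, nor their law, nor the distribution of the batch. How large must $m$ and $N$ be for it to recover every signal in the range of the generative model to accuracy $\epsilon$?

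### 1.1 Related Work

**Unknown links:** Plan and Vershynin [3] obtained the rate $\sqrt{k/m}$ for a fixed signal by treating the nonlinearity as noise. Uniform guarantees were given by Genzel and Stollenwerk [4], by [1] for generative priors, and recently by Abdalla, Balan and Chen [5] for classical structures. None of them is faster than $m^{-1/2}$.

**Known quantizers:** Consistent reconstruction attains error $\tilde O(k/m)$ [6, 7, 8]. It requires the quantization thresholds to be known.

**Blind calibration:** Several unknown signals can be used to calibrate unknown gains [9, 10], as can repeated measurements of one signal [11]. Schülke, Caltagirone and Zdeborová [12] consider the model closest to ours. They propose message passing for parametric distortions with known priors and conjecture its optimality. Nonparametric invertible links appear in post-nonlinear mixtures [13], where the mixing matrix is also unknown. In that setting, Lyu and Fu [14] assume smooth links and a subspace model, and bound the mean squared curvature of the corrected links at the rate $N^{-1/4}$. To our knowledge, no earlier result gives the trade-off between sensors and signals for nonparametric links, even for sparse signals.

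### 1.2 Contributions

- Theorem 1 gives a uniform guarantee for unknown monotone links. They may be discontinuous or quantized, and no Lipschitz or moment bound is needed. Not knowing them costs the factor $1+1/(N\epsilon)$.
- Theorem 2 shows that this trade-off is optimal up to logarithmic factors. For coarse quantizers, the familiar $\epsilon^{-2}$ therefore splits into one factor $\epsilon^{-1}$ for quantization and one for the unknown link. Unlabeled readings remove the second.
- Section 3 explains how we estimate $N$ signals jointly from far fewer than $Nk$ independent sensors.

The results concern the number of measurements. We do not claim that the decoder is computationally efficient.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B^n(r)$ for the centered ball of radius $r$. The $t$-covering number of $\mathcal S$ is $\mathscr N(\mathcal S,t)$. Its Gaussian width is $\omega(\mathcal S)=\mathbb E\sup_{v\in\mathcal S}g^\top v$, where $g$ is standard Gaussian. The letters $C,c$ denote positive absolute constants, and $C_\kappa$ denotes a quantity of the form $C\kappa^C$. The notation $\tilde O$ hides logarithmic factors.

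## 2 Main Results

### 2.1 Problem Setup

**Assumption 1.** The signal set is $\mathcal K=G(\mathbb B^k(r))\subset\mathbb B^n(1)$, where $G$ is $L$-Lipschitz and $Lr\ge2$. The sensors $(a_i,f_i)$ are i.i.d. copies of $(a,f)$, where $a\sim N(0,I_n)$ and $f:\mathbb R\to\mathbb R$ is a random nondecreasing function independent of $a$.

Fix $\epsilon\in(0,1/2)$ and set
$$H=k\log(Lr/\epsilon).$$
The decoder knows $G$, the $a_i$, and the parameters $\kappa,\Delta$ introduced below. It receives the batch readings $y_{ij}=f_i(a_i^\top x_j)$ and the readings $y_i=f_i(a_i^\top x^*)$ of a signal $x^*\in\mathcal K$, which may or may not belong to the batch.

Unknown links can absorb any map $x\mapsto\lambda x+b$ with $\lambda>0$. We therefore let the first two batch signals fix the origin and the unit, and aim to recover
$$\bar x^*=\frac{x^*-x_1}{\|x_2-x_1\|}.$$
If $x_1$ and $x_2$ are known, accuracy $\epsilon$ for $\bar x^*$ gives accuracy $2\epsilon$ for $x^*$ itself.

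### 2.2 Assumptions

Let $\kappa\ge2$ and $\Delta\in[0,1]$, and write $q(u)=u/(u+\Delta)$ for $u>0$.

**Assumption 2** (Resolution $\Delta$). The probability $\mathbb P(f(t)<f(t+u))$ is

1. at least $q(u)/\kappa$ whenever $-3\le t<t+u\le3$;
2. at most $\kappa q(u)$ whenever $t\in\mathbb R$ and $u\ge\epsilon$.

Thus $\Delta$ is the typical length of a flat piece of $f$. Strictly increasing links have $\Delta=0$. The second condition is automatic when $\Delta\le\epsilon$.

Collinear signals cannot calibrate the sensors, because the links can absorb any increasing reparametrization of their line. The next assumption excludes this quantitatively.

**Assumption 3** (General position). The batch $x_1,\dots,x_N\in\mathcal K$ is fixed independently of the sensors, and every line $\ell\subset\mathbb R^n$ satisfies
$$\sum_{j=1}^N\frac1{1+N\operatorname{dist}(x_j,\ell)}\le\kappa,\qquad \max_{j\le3}\operatorname{dist}(x_j,\ell)\ge\frac1\kappa. \tag{2.1}$$

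It holds for samples from any distribution that is at least three-dimensional in the following sense.

**Proposition 1.** Suppose a distribution on $\mathcal K$ gives mass at most $\kappa_0t^3$ to every ball of radius $t$. If $N\ge(C\kappa_0)^8$, an i.i.d. batch satisfies (2.1) with $\kappa=C\kappa_0$, with probability at least $0.99$. With $t^2$ in place of $t^3$, the same holds with $\kappa=C\kappa_0\log N$.

### 2.3 Main Theorems and their Implications

**Theorem 1.** Under Assumptions 1–3, suppose that $N\ge C_\kappa$ and
$$m\ge C_\kappa H\left[\log\frac1\epsilon+\Big(1+\frac\Delta\epsilon\Big)\Big(1+\frac1{N\epsilon}\Big)\right]. \tag{2.2}$$
There is a decoder such that, with probability at least $1-e^{-H}$ over one draw of the sensors,
$$\|\hat x-\bar x^*\|\le\epsilon\qquad\text{for all }x^*\in\mathcal K.$$
It uses the readings only through comparisons between two readings of the same sensor.

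The conclusion persists if every input to a link is perturbed by at most $\epsilon/C_\kappa$. The perturbations for $x^*$ may be adversarial. Those for the batch may be arbitrary, provided that different sensors, together with their perturbations, remain independent.

Apart from the term $H\log(1/\epsilon)$, condition (2.2) corresponds to the uniform error
$$\tilde O\left(\frac{k\Delta}{m}+\frac{k}{mN}+\sqrt{\frac{k\Delta}{mN}}\right).$$
The next theorem shows that all three terms are needed.

**Theorem 2.** Let $k\ge3$, $Lr\ge2$, $\epsilon\le c$, $n\ge CH$, $N\ge C$ and $\Delta\in[0,1]$. There are a generative model, a batch and a link law satisfying Assumptions 1–3, with $\kappa$ an absolute constant, for which the following holds. Any decoder that achieves $\|\hat x-\bar x^*\|\le\epsilon$ with probability at least $1/2$ for each fixed $x^*\in\mathcal K$ requires
$$m\ge\frac{cH}{\mathscr L}\Big(1+\frac\Delta\epsilon\Big)\Big(1+\frac1{N\epsilon}\Big).$$
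Here $\mathscr L=1$ if $\epsilon$ lies between $\Delta$ and $1/N$, and $\mathscr L=1+|\log(N\epsilon)|$ otherwise. This holds even if the batch signals and the link law are revealed. If $\Delta\ge\epsilon$, there is also such an instance requiring $m\ge cH\Delta/\epsilon$ when the links themselves are revealed.

We now specialize Theorem 1. In each corollary the prior and the $a_i$ are as in Assumption 1, Assumption 3 holds, and $N\ge C_\kappa$.

**(A) Arbitrary increasing links.**

**Corollary 1.** Suppose $m\ge C_\kappa H[\log(1/\epsilon)+1/(N\epsilon)]$. With probability at least $1-e^{-H}$ over the $a_i$, the decoder has error at most $\epsilon$ simultaneously for all $x^*\in\mathcal K$ and all strictly increasing $f_1,\dots,f_m$.

**Remark 1.** These links may be chosen after seeing the sensing vectors. For $N\ge1/\epsilon$, the dependence of $m$ on $1/\epsilon$ is polylogarithmic, whereas it is quadratic in [1, 5].

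**(B) 1-bit GCS with unknown thresholds.** Let $f_i(t)=\operatorname{sign}(t-t_i)$. Suppose the $t_i$ are i.i.d., with an unknown density that is at most $\kappa/2$ everywhere and at least $1/\kappa$ on $[-3,3]$.

**Corollary 2.** The conclusion of Theorem 1 holds if $m\ge C_\kappa\frac H\epsilon\big(1+\frac1{N\epsilon}\big)$.

**(C) Quantized GCS with unknown cells.** Let $f_i$ be a uniform quantizer of step $\Delta\in[\epsilon,1]$ with an unknown uniform dither. Alternatively, let it have one independent uniform threshold in each interval $[s\Delta,(s+1)\Delta]$, $s\in\mathbb Z$. The output levels may be any unknown increasing sequence.

**Corollary 3.** The conclusion of Theorem 1 holds if $m\ge C_\kappa H\big[\log\frac1\epsilon+\frac\Delta\epsilon\big(1+\frac1{N\epsilon}\big)\big]$.

**Remark 2.** The proof of Theorem 1 uses only compactness of $\mathcal K$ and its covering numbers. It therefore also applies to the $k$-sparse vectors in the unit ball, with $Lr$ replaced by $en/k$.

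## 3 Proof Sketch

A comparison $y_{ij}>y_{il}$ implies $a_i^\top(x_j-x_l)>0$, whatever the link. One could search for a batch consistent with all comparisons. However, the candidate batches have entropy of order $NH$, and there are only $m$ independent sensors. A union bound would require $m\gtrsim NH$, which erases the benefit of the batch.

We instead work in rounds, each of which halves the current error $\rho$ using fresh sensors. The relevant quantity is
$$p(\rho)=q(\rho)\cdot\frac{N\rho}{1+N\rho}. \tag{3.1}$$
Up to constants, it is the chance that a signal projects within $\rho$ of a batch signal and that the link separates the two.

### 3.1 A Mistake Bound for Comparisons

We pass once through a block of sensors and keep a separate convex potential for each batch signal. Each sensor updates a set of disjoint pairs whose observed order contradicts the current estimates. The total potential allows only $O(NH)$ updates.

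As long as many estimated differences point in the wrong direction, a fresh sensor produces $\Omega(Np(\rho))$ updates on average. Hence this can last for only $O(H/p(\rho))$ sensors. The factor $N$ cancels, and no independence between the updates of one sensor is needed.

Potential-based mistake bounds are classical [15], and the Gaussian-smoothed potential we use comes from online linear optimization [16]. That a single pass can avoid uniform convergence is known from stochastic convex optimization [17].

### 3.2 From Directions to Uniform Recovery

If most pairwise directions are right, the estimated batch is close on average to a translated and dilated copy of the true one. This is a quantitative form of parallel rigidity, which is also used in camera location recovery [18].

The estimated batch then serves as a set of known thresholds for a second block of sensors. A union bound over single signals decodes all of $\mathcal K$, including the batch signals that the average bound missed.

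## 4 Conclusion

For monotone sensor-specific links, we determined up to logarithmic factors how the number of sensors trades off against the number of signals already measured. About $1/\epsilon$ unlabeled signals make unknown links as useful as known ones, and labels do not improve the worst-case rate. We have not optimized $C_\kappa$ or closed the logarithmic gaps. Efficient decoding, non-monotone links, and fresh noise larger than $\epsilon$ remain open.

## References

[1] J. Chen, J. Scarlett, M. K. Ng, Z. Liu. A unified framework for uniform signal recovery in nonlinear generative compressed sensing. NeurIPS, 2023.

[2] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. ICML, 2017.

[3] Y. Plan, R. Vershynin. The generalized Lasso with non-linear observations. IEEE Trans. Inf. Theory, 2016.

[4] M. Genzel, A. Stollenwerk. A unified approach to uniform signal recovery from nonlinear observations. Found. Comput. Math., 2023.

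[5] P. Abdalla, R. Balan, J. Chen. Uniform recovery of structured signals from nonlinear observations: improved error rates. arXiv:2604.20075, 2026.

[6] L. Jacques, J. Laska, P. Boufounos, R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. IEEE Trans. Inf. Theory, 2013.

[7] L. Jacques. Error decay of (almost) consistent signal estimations from quantized Gaussian random projections. IEEE Trans. Inf. Theory, 2016.

[8] Z. Liu, S. Gomes, A. Tiwari, J. Scarlett. Sample complexity bounds for 1-bit compressive sensing and binary stable embeddings with generative priors. ICML, 2020.

[9] R. Gribonval, G. Chardon, L. Daudet. Blind calibration for compressed sensing by convex optimization. arXiv:1111.7248.

[10] Y. Li, K. Lee, Y. Bresler. Optimal sample complexity for blind gain and phase calibration. IEEE Trans. Signal Process., 2016.

[11] V. Cambareri, L. Jacques. Through the haze: a non-convex approach to blind gain calibration for linear random sensing models. arXiv:1610.09028.

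[12] C. Schülke, F. Caltagirone, L. Zdeborová. Blind sensor calibration using approximate message passing. arXiv:1406.5903.

[13] A. Taleb, C. Jutten. Source separation in post-nonlinear mixtures. IEEE Trans. Signal Process., 1999.

[14] Q. Lyu, X. Fu. Provable subspace identification under post-nonlinear mixtures. NeurIPS, 2022.

[15] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.

[16] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.

[18] P. Hand, C. Lee, V. Voroninski. ShapeFit: exact location recovery from corrupted pairwise directions. Comm. Pure Appl. Math., 2018.

[19] Z. Liu, J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. IEEE J. Sel. Areas Inf. Theory, 2020.

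[20] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

---

# Supplementary Material

## A Technical Lemmas

**Parameters.** For a sufficiently small absolute constant $c_0$, set
$$\gamma=c_0\kappa^{-3},\quad\beta=\gamma^7,\quad\tau=\beta^3,\quad B=\tau^{-10},\quad\sigma=\frac\epsilon B,\quad\delta=\sigma^3,\quad H_1=k\log\frac{3Lr}\delta .$$
We assume $N\ge B$. Note that $H+\log(B^3/\epsilon^2)\le H_1\le CH\log B$. We will use $q(su)\ge sq(u)$ for $s\le1$ and $q(su)\le sq(u)$ for $s\ge1$.

By (2.1), the points $x_1,x_2,x_3$ are at least $1/\kappa$ apart. Hence $\bar x=\lambda_0(x-x_1)$ with $\lambda_0\in[1/2,\kappa]$. Also, for every line $\ell$ and every $t>0$,
$$\#\{j:\operatorname{dist}(x_j,\ell)\le t\}\le\kappa(1+Nt). \tag{A.1}$$

**Nets.** For $t\le1$ we have $\log\mathscr N(\mathcal K,t)\le k\log(3Lr/t)$ [1, Lemma 6]. Fix a $\delta$-net $\mathcal N\subset\mathcal K$ with $\log|\mathcal N|\le H_1$, and let $x^\circ$ be a net point nearest to $x$. Define
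$$\bar{\mathcal K}=\{\lambda(x-x'):x,x'\in\mathcal K,\ 0\le\lambda\le2\kappa\}.$$
Discretizing $x,x',\lambda$ gives $\log\mathscr N(\bar{\mathcal K},t)\le3k\log(24\kappa Lr/t)$. So $\bar{\mathcal K}$ has a $\delta$-net $\mathcal M$ with $\log|\mathcal M|\le6H_1$. Dudley's inequality $\omega(\mathcal S)\le C\int_0^{\operatorname{diam}\mathcal S}\sqrt{\log\mathscr N(\mathcal S,s)}\,ds$ [20] gives
$$\omega(\mathcal S)\le C_1t\sqrt{H_1}\qquad\text{if }\mathcal S\subset\bar{\mathcal K},\ \operatorname{diam}\mathcal S\le2t,\ \delta\le t\le1. \tag{A.2}$$

**Readings.** A *reading of $x$* is any vector with entries $y_i=f_i(a_i^\top x+\nu_i)$, where $|\nu_i|\le\sigma/2$. We write $y^j=(y_{ij})_i$ for the given reading of $x_j$. A decoder $\mathcal D$ is *$\rho$-accurate* if $\|\mathcal D(y)-\bar x\|\le\rho$ for every $x\in\mathcal K$ and every reading $y$ of $x$.

Sensor $i$ is *regular for $x$* if $|a_i^\top(x-x^\circ)|\le\sigma/2$. In that case
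$$f_i(a_i^\top x^\circ-\sigma)\le y_i\le f_i(a_i^\top x^\circ+\sigma). \tag{A.3}$$
The same bounds always hold for $y_{ij}$, with $x_j$ in place of $x^\circ$.

The following lemmas are proved in Appendix C.

**Lemma 1** (Few irregular sensors). Consider a block of $m'$ sensors, where $H_1\le m'\le5BH_1/\epsilon^2$. With probability at least $1-e^{-H_1}$, every $x\in\mathcal K$ has at most $H_1$ irregular sensors in the block.

For an ordered pair of distinct points $x,x'\in\mathcal K$, we always write
$$d=\|x-x'\|,\qquad u=(x-x')/d,\qquad P=I-uu^\top,\qquad\xi=a^\top u.$$
Thus $a=\xi u+Pa$, and $\xi$, $Pa$, $f$ are independent. Given $\rho\in(0,1]$, let $\Lambda=20\kappa(1+N\rho)$. Let $\mathcal E_h(x,x')$ be the event that

- **(E1)** $h\le a^\top(x-x')\le2h$;
- **(E2)** $f(a^\top x'+\sigma)<f(a^\top x-\sigma)$;
- **(E3)** at most $\Lambda$ indices $l$ have $a^\top x_l$ within $2h$ of $a^\top x$ or of $a^\top x'$.

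**Lemma 2** (Informative comparisons). Suppose $4\sigma\le h\le\rho d/8$. If $F$ is an event determined by $Pa$ and $\mathbb P(F)\ge1/4$, then
$$\mathbb P(\mathcal E_h(x,x')\cap F)\ge c\,h\,q(h)/\kappa.$$

We will use the events $F(v)=\{a^\top Pv\le-\|Pv\|/4\}$. Each has probability at least $0.4$.

**Lemma 3** (Rigidity). Let $D_1,\dots,D_N\in\mathbb R^n$ have norms at most $2\rho$. Call $(j,l)$ *strained* if $\|x_j-x_l\|\ge\sqrt\tau$ and $\|P(D_j-D_l)\|>\tau\rho$, where $P$ belongs to the pair $(x_j,x_l)$. If fewer than $\tau N^2$ ordered pairs are strained, then $D_j=sx_j+b+e_j$ for some $s,b,e_j$ with
$$|s|\le32\kappa\rho,\qquad\max_j\|e_j\|\le66\kappa\rho,\qquad\frac1N\sum_j\|e_j\|\le\frac{\beta\rho}2.$$

Finally, for unit vectors $u,u'$ and any vector $e$,
$$\|e\|\sin\angle(u,u')\le\operatorname{dist}(e,\mathbb Ru)+\operatorname{dist}(e,\mathbb Ru'). \tag{A.4}$$
This is the triangle inequality for $\sin\angle(u,u')=\|uu^\top-u'u'^\top\|_{\rm op}$, applied through $e/\|e\|$.

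## B Proofs of Main Results

### B.1 Proof of Theorem 1

Each step uses a fresh block of sensors and is analyzed conditionally on the earlier blocks. Ties are broken by fixed rules.

#### Step 1. A coarse decoder

We use $\lceil BH_1\rceil$ sensors to build a $\gamma$-accurate decoder $\mathcal D_0$, with failure probability at most $2e^{-H_1}$.

*Estimating directions.* Let $\mathcal U$ be the set of normalized differences of distinct points of $\mathcal N$. For readings $y,y'$ of $x,x'$, let $\hat u(y,y')$ minimize over $v\in\mathcal U$ the count
$$\#\{i:y_i>y_i',\ a_i^\top v<-\tau\}.$$
Suppose $\|x-x'\|\ge2\beta$, and consider the pair $(x^\circ,x'^\circ)$, for which $d\ge\beta$. At a sensor regular for both signals, $y_i>y_i'$ implies $a_i^\top u>-2\sigma/\beta\ge-\tau$. By Lemma 1, the count of $u$ is at most $2H_1$.

Now let $v\in\mathcal U$ satisfy $\|v-u\|\ge\beta$. Take $\rho=1$ and $h=\beta^2/32$. On $\mathcal E_h(x^\circ,x'^\circ)\cap F(v)$ we have $h/2\le\xi\le\beta/16$, and there are two cases.

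- If $\|Pv\|\ge\beta/2$, then $a^\top v\le\beta/16-\beta/8<-\tau$.
- Otherwise $\|v-u\|\ge\beta$ forces $u^\top v\le-1/2$, so $a^\top v\le-h/4<-\tau$.

By Lemma 2 and $\Delta\le1$, this event has probability at least $ch^2/\kappa\ge\beta^5$. Apply Chernoff's bound and a union bound over at most $e^{4H_1}$ triples $(x^\circ,x'^\circ,v)$. With probability at least $1-e^{-H_1}$, each such event occurs at more than $4H_1$ sensors. By (E2), (A.3) and Lemma 1, the count of $v$ then exceeds $2H_1$.

Consequently, $\hat u(y,y')$ is within $2\beta$ of the direction of $x-x'$ whenever $\|x-x'\|\ge2\beta$. For all pairs, including closer ones, it follows that
$$\operatorname{dist}\big(\bar x-\bar x',\mathbb R\hat u(y,y')\big)\le4\kappa\beta. \tag{B.1}$$

*Triangulating.* Set $z_1=0$ and $z_2=\hat u(y^2,y^1)$. Then define
$$z_3\in\arg\min_z\sum_{j\le2}\operatorname{dist}\big(z,z_j+\mathbb R\hat u(y^3,y^j)\big),\qquad \mathcal D_0(y)\in\arg\min_z\sum_{j\le3}\operatorname{dist}\big(z,z_j+\mathbb R\hat u(y,y^j)\big).$$
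For any $x\in\mathcal K$, some $j\le3$ has $\|x-x_j\|\ge1/(2\kappa)$. By (2.1), some $x_l$ with $l\le3$ is at least $1/\kappa$ from the line through $x$ and $x_j$. When $x=x_3$, these indices are $1$ and $2$. The angle between $x-x_j$ and $x-x_l$ has sine at least $1/(2\kappa)$, so the angle between the estimated directions has sine at least $1/(4\kappa)$.

Suppose the anchors $z_j$ in one of the two problems have errors at most $t$. By (B.1), the objective is at most $3(t+4\kappa\beta)$ at $\bar x$, and hence also at the minimizer. By (A.4), the minimizer has error at most $24\kappa(t+4\kappa\beta)$. Starting from $t=2\beta$ and applying this twice gives accuracy $C\kappa^3\beta\le\gamma$.

#### Step 2. Improving the batch on average

Suppose the earlier blocks give a $\rho$-accurate decoder $\mathcal D$, where $\epsilon\le\rho\le\gamma$. Define
$$\mathcal C_j=\{w\in\bar{\mathcal K}:\|w-\mathcal D(y^j)\|\le\rho\},\qquad m_\rho=\lceil BH_1/p(\rho)\rceil,$$
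so that $\bar x_j\in\mathcal C_j$. We use $m_\rho$ sensors to find points $\zeta_j\in\operatorname{conv}\mathcal C_j$. We will show that, with probability at least $1-e^{-H_1}$, there is a map $T(x)=\lambda x+b$ such that
$$\zeta_j=T(x_j)+e_j,\qquad\lambda\in[1/4,2\kappa],\qquad\max_j\|e_j\|\le66\kappa\rho,\qquad\frac1N\sum_j\|e_j\|\le\beta\rho. \tag{B.2}$$

*The procedure.* Let $\eta=160C_1\sqrt{H_1}/\tau$ and
$$\Phi_j(\theta)=\mathbb E_g\max_{w\in\mathcal C_j}(\theta+\eta g)^\top w.$$
This function is smooth and convex, and its gradient lies in $\operatorname{conv}\mathcal C_j$. Start with $\theta_1=\dots=\theta_N=0$. At sensor $i$, call $(j,l)$ *profitable* if $y_{ij}>y_{il}$ and
$$\Phi_j(\theta_j+a_i)+\Phi_l(\theta_l-a_i)-\Phi_j(\theta_j)-\Phi_l(\theta_l)\le-\tau\rho/8. \tag{B.3}$$
Choose a maximal family of profitable pairs with no index in common, and let $M_i$ be its size. For each chosen pair, add $a_i$ to $\theta_j$ and subtract it from $\theta_l$. Output $\zeta_j$, the average of $\nabla\Phi_j(\theta_j)$ over the $m_\rho$ states just before each sensor.

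*There are few updates.* Define
$$\Psi_j(\theta)=\Phi_j(\theta)-\theta^\top\bar x_j=\mathbb E_g\max_{w\in\mathcal C_j}(\theta+\eta g)^\top(w-\bar x_j).$$
It is nonnegative and $2\rho$-Lipschitz, and $\Psi_j(0)=\eta\,\omega(\mathcal C_j)$. The comparison $y_{ij}>y_{il}$ implies $a_i^\top(\bar x_j-\bar x_l)\ge-2\kappa\sigma\ge-\tau\rho/16$. So each update lowers $\sum_j\Psi_j(\theta_j)$ by at least $\tau\rho/16$. By (A.2),
$$\sum_iM_i\le CNH_1/\tau^2. \tag{B.4}$$

*Wrong directions cause many updates.* Put $D_j=\nabla\Psi_j(\theta_j)$, so $\|D_j\|\le2\rho$. Call the state *bad* if at least $\tau N^2$ ordered pairs are strained. We claim that, at a bad state,
$$\mathbb E[M_i\mid\text{past}]\ge\tau^6Np(\rho). \tag{B.5}$$

Fix a strained pair $(j,l)$. Jensen's inequality and subadditivity of the maximum give
$$\mathbb E\Psi_j(\theta\pm Pa)\le\mathbb E\Psi_j(\theta\pm a)\le\Psi_j(\theta)+\big(\sqrt{\eta^2+1}-\eta\big)\omega(\mathcal C_j)\le\Psi_j(\theta)+\frac{\tau\rho}{320}.$$
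Consider the remainder
$$R=\Psi_j(\theta_j+Pa)+\Psi_l(\theta_l-Pa)-\Psi_j(\theta_j)-\Psi_l(\theta_l)-a^\top P(D_j-D_l).$$
It is nonnegative by convexity, and $\mathbb ER\le\tau\rho/160$. Hence the event
$$F=F(D_j-D_l)\cap\{R\le\tau\rho/16\},$$
which is determined by $Pa$, has probability at least $0.3$.

Take $h=\tau^2\rho$. On $\mathcal E_h(x_j,x_l)\cap F$, property (E2) gives $y_{ij}>y_{il}$. Also $0\le\xi\le2h/\sqrt\tau$, so the left side of (B.3) is at most
$$2\kappa h+4\rho\xi+R+a^\top P(D_j-D_l)\le\frac{\tau\rho}{16}+\frac{\tau\rho}{16}-\frac{\tau\rho}4=-\frac{\tau\rho}8.$$
The pair is therefore profitable on this event.

By Lemma 2, the expected number of strained pairs for which this event occurs is at least $c\tau^5N^2\rho\,q(\rho)/\kappa$. By (E1) and (E3), these pairs form a graph of maximum degree at most $\Lambda$. By maximality, each of them shares an index with a chosen pair, so there are at most $2\Lambda M_i$ of them. Thus $\mathbb E[M_i\mid\text{past}]\ge c\tau^5\kappa^{-2}Np(\rho)$, which proves (B.5).

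*Averaging.* Let $X_i=M_i/N\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the partial products of $\exp\big(\tfrac12\mathbb E[X_i\mid\text{past}]-X_i\big)$ form a supermartingale. By Markov's inequality, with probability at least $1-e^{-H_1}$,
$$\sum_i\mathbb E[X_i\mid\text{past}]\le2\sum_iX_i+2H_1.$$
By (B.4) and (B.5), the number of bad states is then at most $CH_1/(\tau^8p(\rho))\le\tau m_\rho$.

At a bad state, write $D_j=e_j$ with $s=0$ and $b=0$. At every other state, apply Lemma 3. Averaging the identities $\nabla\Phi_j(\theta_j)=\lambda_0(x_j-x_1)+D_j$ gives (B.2), because $2\tau\le\beta/2$ and $32\kappa\rho\le1/4$.

#### Step 3. Improving every signal

Assume (B.2) and that $\mathcal D_0$ is $\gamma$-accurate. We use another $m_\rho$ sensors to build a $\rho/2$-accurate decoder, with failure probability at most $2e^{-H_1}$.

*Candidates.* Let $J=\lceil\beta^{-2}\rceil$ and
$$\mathcal W=\Big\{w_0+\frac1J\sum_{s=1}^Jw_s:\ w_0,\dots,w_J\in\mathcal M\Big\},\qquad\log|\mathcal W|\le C\beta^{-2}H_1.$$
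For each $x^\circ\in\mathcal N$, there is $w^*\in\mathcal W$ with
$$\|w^*-T(x^\circ)\|\le3\beta\rho. \tag{B.6}$$
Indeed, choose $l$ with $\|e_l\|\le\beta\rho$ and write $T(x^\circ)=\lambda(x^\circ-x_l)+\zeta_l-e_l$. The first term lies in $\bar{\mathcal K}$. For the second we use Maurey's argument: an average of $J$ i.i.d. points of $\mathcal C_l$ with mean $\zeta_l$ has mean squared error at most $\rho^2/J$. Rounding to $\mathcal M$ adds at most $2\delta\le\beta\rho$.

*The procedure.* For a reading $y$ of $x$, let
$$\mathcal J(y)=\{l:\|\mathcal D_0(y)-\mathcal D_0(y^l)\|\ge1/(16\kappa)\}.$$
The accuracy of $\mathcal D_0$ gives
$$\|x^\circ-x_l\|\ge\frac1{4\kappa}\ \Longrightarrow\ l\in\mathcal J(y)\ \Longrightarrow\ \|x^\circ-x_l\|\ge\frac1{32\kappa^2}. \tag{B.7}$$
Let $W(y)$ minimize over $w\in\mathcal W$ the score
$$S(w)=\sum_i\min\Big\{1,\ \frac1\Lambda\#\big\{l\in\mathcal J(y):y_i>y_{il},\ a_i^\top(w-\zeta_l)<0\big\}\Big\}.$$
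Below, $d,u,P,\xi$ belong to the pair $(x^\circ,x_l)$. With $v=w-T(x^\circ)$ and $v_l=v-e_l$, we have
$$a^\top(w-\zeta_l)=(\lambda d+u^\top v_l)\,\xi+a^\top Pv_l. \tag{B.8}$$

*The candidate $w^*$ has a small score.* For $l$ with $d\ge1/(32\kappa^2)$, consider the event
$$f(a^\top x_l-\sigma)<f(a^\top x^\circ+\sigma),\qquad a^\top(w^*-\zeta_l)<0. \tag{B.9}$$
Here $\|v_l\|\le70\kappa\rho\le d/8$, so the coefficient of $\xi$ in (B.8) is at least $d/8$. Therefore (B.9) forces
$$0<d\xi+2\sigma\le U:=8|a^\top Pv_l|+2\sigma.$$
Given $Pa$, this has probability at most $U/d$.

The quantity $d\xi+2\sigma$ is the length of the interval on which $f$ must increase. By Assumption 2 and monotonicity of $f$, it does so with conditional probability at most $\kappa q(\max\{U,\rho\})\le\kappa q(\rho)(1+U/\rho)$. Hence (B.9) has probability at most
$$32\kappa^3q(\rho)\,\mathbb E[U+U^2/\rho]\le C\kappa^4q(\rho)(\|v_l\|+\sigma).$$

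Let $X_i^+$ be the number of such $l$ for which (B.9) occurs at sensor $i$, divided by $\Lambda$ and truncated at $1$. By (B.2) and (B.6),
$$\mathbb EX_i^+\le C\kappa^3\beta\,p(\rho)\le\gamma^6p(\rho).$$
By (A.3) and (B.7), a regular sensor contributes at most $X_i^+$ to $S(w^*)$.

*Distant candidates have large scores.* Suppose $\|v\|\ge\gamma\rho$. Let
$$\mathcal I=\{l:\operatorname{dist}(x_l,x^\circ+\mathbb Rv)>1/(4\kappa),\ \|e_l\|\le3\beta\rho\}.$$
By (A.1) and (B.2), $|\mathcal I|\ge N/3$. By (B.7), $\mathcal I\subset\mathcal J(y)$. For $l\in\mathcal I$,
$$\|Pv\|=\frac{\|v\|\operatorname{dist}(x_l,x^\circ+\mathbb Rv)}d\ge\frac{\|v\|}{8\kappa}.$$
It follows that $\|Pv_l\|\ge\|v\|/(16\kappa)$. Also $\|v_l\|\le2\|v\|$.

Take $h=\gamma^2\rho$, so that $h\le\gamma\min\{1,\|v\|\}$. On $\mathcal E_h(x^\circ,x_l)\cap F(v_l)$, identity (B.8) gives
$$a^\top(w-\zeta_l)\le4\kappa h+16\kappa h\|v\|-\frac{\|v\|}{64\kappa}<0.$$
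Let $X_i^-$ be the number of $l\in\mathcal I$ for which this event occurs at sensor $i$, divided by $\Lambda$. By (E1) and (E3), $X_i^-\le1$. By Lemma 2,
$$\mathbb EX_i^-\ge c\gamma^4\kappa^{-2}p(\rho)\ge\gamma^5p(\rho).$$
By (E2) and (A.3), a regular sensor contributes at least $X_i^-$ to $S(w)$.

*A union bound.* Put $\mu=\gamma^5p(\rho)m_\rho\ge\gamma^5BH_1$. The variables $X_i^\pm$ are independent over $i$, and they depend on the signal only through $x^\circ$. Chernoff's bounds give $\sum_iX_i^+\le\mu/8$ and $\sum_iX_i^-\ge\mu/2$, each with failure probability at most $e^{-c\mu}$.

Take a union bound over $\mathcal N\times\mathcal W$ and apply Lemma 1, which is allowed since $1/p(\rho)\le4/\epsilon^2$. With probability at least $1-2e^{-H_1}$, for every signal, reading and distant candidate $w$,
$$S(w^*)\le\mu/8+H_1<\mu/2-H_1\le S(w).$$
Thus $\|W(y)-T(x)\|\le\gamma\rho+2\kappa\delta\le2\gamma\rho$, uniformly.

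*Restoring the normalization.* Define
$$\mathcal D'(y)=\frac{W(y)-W(y^1)}{\|W(y^2)-W(y^1)\|}.$$
The numerator is within $4\gamma\rho$ of $\lambda(x-x_1)$. The denominator is within $4\gamma\rho$ of $\lambda\|x_2-x_1\|\ge1/(4\kappa)$. Since $\|\bar x\|\le2\kappa$,
$$\|\mathcal D'(y)-\bar x\|\le32\kappa(1+2\kappa)\gamma\rho\le\rho/2.$$

#### Step 4. Combining the rounds

Start from $\mathcal D_0$ and run Steps 2 and 3 with $\rho=\gamma,\gamma/2,\dots$ for as long as $\rho>\epsilon$. There are at most $\log_2(1/\epsilon)$ rounds, and the last decoder is $\epsilon$-accurate. The total failure probability is at most
$$\big(2+3\log_2(1/\epsilon)\big)e^{-H_1}\le e^{-H}.$$
Summing geometric series gives
$$\sum_\rho\frac1{p(\rho)}=\sum_\rho\Big(1+\frac\Delta\rho+\frac1{N\rho}+\frac\Delta{N\rho^2}\Big)\le\log_2\frac1\epsilon+\frac2{p(\epsilon)}.$$
Since $BH_1\le C_\kappa H$, condition (2.2) provides enough sensors. Every step used the readings only through comparisons within a sensor. ∎

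### B.2 Proof of Theorem 2

#### Step 1. The instance

As in [19], we place a packing in the range of a Lipschitz map and apply Fano's inequality.

Let $\mathcal B\subset\mathbb R^3\subset\mathbb R^n$ be a three-dimensional ball of radius $1/4$ whose center has norm $1/2$. By Proposition 1 applied to its uniform distribution, $\mathcal B$ contains a batch satisfying (2.1) with an absolute $\kappa$.

Let $M=\lceil(Lr/(8\epsilon))^k\rceil$, so that $cH\le\log M\le CH$. Since $n\ge CH$, there are unit vectors $v_1,\dots,v_M$ orthogonal to $\mathbb R^3$ whose pairwise distances exceed $1$.

Choose two balls of radius $r/4$ in $\mathbb B^k(r)$ at distance $r/2$ from each other. Map the first onto $\mathcal B$ by a $(1/r)$-Lipschitz affine map. By a volume bound, the second contains $M$ points that are $2\epsilon/L$-separated. Map them to $\epsilon v_1,\dots,\epsilon v_M$. This partial map is $L$-Lipschitz because $Lr\ge2$. Extend it by Kirszbraun's theorem, and project onto the unit ball to obtain $G$.

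Since $\|x_2-x_1\|\le1/2$, the normalized versions of the signals $\epsilon v_\alpha$ are more than $2\epsilon$ apart. A successful decoder therefore identifies $\alpha$.

For the link, take $f(t)=Z(t-t_0)$. Here $t_0\sim N(0,1)$, and $Z$ is an independent two-sided process with stationary independent increments and $Z(0)=0$. We use two choices.

- If $\Delta\ge\epsilon$, we may take a Poisson process of rate $1/\Delta$. Assumption 2 holds because $q(u)\le1-e^{-u/\Delta}\le2q(u)$.
- If $\Delta\le\epsilon$, we may take the $1/2$-stable subordinator, whose increment over length $z$ has the law of $z^2/g^2$ with $g\sim N(0,1)$. It is strictly increasing, so Assumption 2 holds.

#### Step 2. Reduction to one sensor

Reveal the batch and each sensor's $t_0$. Let $\mathcal T=(t_0,a^\top x_1,\dots,a^\top x_N)$, and let $Q_t$ be the conditional law, given $\mathcal T$, of
$$Y(t)=\big(f(a^\top x_1),\dots,f(a^\top x_N),f(t)\big).$$
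For an independent $g\sim N(0,1)$, define the conditional mutual information $I_0=I(g;Y(\epsilon g)\mid\mathcal T)$.

Each $a^\top v_\alpha$ is standard normal and independent of $\mathcal T$. Compare one sensor's data $(a,t_0,Y)$ under the signal $\epsilon v_\alpha$ with the reference law in which $Y$ is drawn from $\mathbb E_gQ_{\epsilon g}$. Their relative entropy equals $I_0$. For uniform $\alpha$, the $m$ sensors therefore carry at most $mI_0$ information about $\alpha$. Fano's inequality gives
$$mI_0\ge\tfrac12\log M-\log2\ge cH. \tag{B.10}$$

Write $g=F_0^{-1}(U)$, where $F_0$ is the normal distribution function and $U$ is uniform on $[0,1]$. Let $b_s$ be the binary digits of $U$, and let $g_s$ result from flipping $b_s$. The chain rule and independence of the digits give
$$I_0\le\sum_sI\big(b_s;Y(\epsilon g)\mid\mathcal T,(b_{s'})_{s'\ne s}\big)\le\sum_s\mathbb E\,d_H^2(Q_{\epsilon g},Q_{\epsilon g_s}), \tag{B.11}$$
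where $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The last step uses $\mathrm{KL}(Q\|\bar Q)\le\chi^2(Q\|\bar Q)\le d_H^2(Q,Q')$ for $\bar Q=(Q+Q')/2$.

Put $V_s=|g-g_s|$. We have $(F_0^{-1})'(u)\le C/\min\{u,1-u\}$. So $V_s\le C2^{-s/2}$ unless $U$ or its flip is within $2^{-s/2}$ of $\{0,1\}$, an event of probability at most $4\cdot2^{-s/2}$. Applying Cauchy–Schwarz on that event yields
$$\mathbb EV_s^2\le C2^{-s/4}. \tag{B.12}$$

#### Step 3. Bounding the Hellinger distances

Fix $t,t'$, and put $v=|t-t'|$ and $u=\operatorname{dist}(t,\mathcal T)$. Each entry of $\mathcal T$ is Gaussian with standard deviation at least $1/4$, so
$$\mathbb P(u\le z)\le CNz. \tag{B.13}$$
The vector $Y(t)$ is equivalent to the independent increments of $f$ between consecutive points of $\mathcal T\cup\{t\}$. If $u>2v$, replacing $t$ by $t'$ preserves the order of these points. It changes at most two interval lengths, each from some $z\ge u$ to $z'=z\pm v$. We will use that $d_H^2$ is subadditive over products.

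*Poisson links.* Each changed increment contributes at most $(\sqrt z-\sqrt{z'})^2/\Delta\le v^2/(\Delta u)$. Coupling through the same $f$ also gives $d_H^2(Q_t,Q_{t'})\le2v/\Delta$ for every $u$. By (B.13),
$$\mathbb E\,d_H^2(Q_t,Q_{t'})\le\frac{Cv}\Delta\,\mathbb E\min\Big\{1,\frac vu\Big\}\le\frac{Cv}\Delta\,\psi(Nv),\qquad\psi(s)=\int_0^1\min\Big\{1,\frac sz\Big\}dz.$$
Here $\psi(s)=s\log(e/s)$ for $s\le1$, and $\psi(s)=1$ otherwise. Since $\psi(N\epsilon V_s)\le(1+V_s)\psi(N\epsilon)$, inequalities (B.11) and (B.12) give
$$I_0\le C\,\frac\epsilon\Delta\,\psi(N\epsilon). \tag{B.14}$$

*Stable links.* An increment over length $z$ is a fixed function of an $N(0,z^{-2})$ variable. Each changed increment thus contributes at most
$$2-2\sqrt{\frac{2zz'}{z^2+z'^2}}\le\frac{2v^2}{u^2}.$$
By (B.13), $\mathbb E\,d_H^2(Q_t,Q_{t'})\le C\,\mathbb E\min\{1,v^2/u^2\}\le C\min\{1,Nv\}$. Hence
$$I_0\le C\sum_s\min\{1,N\epsilon2^{-s/8}\}\le C\log(1+N\epsilon). \tag{B.15}$$

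Substitute (B.14) or (B.15) into (B.10), treating $N\epsilon\le1$ and $N\epsilon\ge1$ separately. This gives the stated bound in all four regimes.

If the Poisson link is revealed, repeat Step 2 with $f$ added to the conditioning. The coupling bound still gives $\mathbb E\,d_H^2\le2v/\Delta$, so $I_0\le C\epsilon/\Delta$. This proves the last assertion. ∎

## C Other Omitted Proofs

### C.1 Proof of Lemma 1

Let $\mathcal S=\bar{\mathcal K}\cap\mathbb B^n(\delta)$, which contains every $x-x^\circ$. Let $A$ be the sensing matrix of the block. Chevet's inequality and Gaussian concentration [20] give, with probability at least $1-e^{-H_1}$,
$$\sup_{v\in\mathcal S}\|Av\|\le C\big(\delta\sqrt{m'}+\omega(\mathcal S)+\delta\sqrt{H_1}\big)\le C\delta\sqrt{m'},$$
where we used (A.2). The number of entries of $Av$ exceeding $\sigma/2$ in absolute value is therefore at most $C\delta^2m'/\sigma^2=C\sigma^4m'\le H_1$. ∎

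### C.2 Proof of Lemma 2

Condition (E1) says that $\xi\in[h/d,2h/d]\subset[0,\rho/4]$. It has probability at least $ch$.

Assume (E1). Since $Px=Px'$, every index counted in (E3) satisfies
$$|a^\top P(x-x_l)|\le2h+2\xi\le\rho.$$
The variable $a^\top P(x-x_l)$ is centered Gaussian. Its standard deviation $d_l$ is the distance from $x_l$ to the line through $x$ and $x'$. So its absolute value is at most $\rho$ with probability at most
$$\min\Big\{1,\frac\rho{d_l}\Big\}\le\frac{1+N\rho}{1+Nd_l}.$$
By (2.1) and Markov's inequality, at most $\Lambda$ indices satisfy $|a^\top P(x-x_l)|\le\rho$, except with probability $0.05$. Also $|a^\top Px|\le2$, except with probability $0.05$.

Intersecting these two events with $F$ leaves an event determined by $Pa$, of probability at least $0.15$. On its intersection with (E1), property (E3) holds. Moreover, the interval in (E2) lies in $[-3,3]$ and has length at least $h/2$. By Assumption 2, (E2) has conditional probability at least $q(h)/(2\kappa)$. Independence of $\xi$, $Pa$ and $f$ completes the proof. ∎

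### C.3 Proof of Lemma 3

At least $7N/8$ indices have at most $8\tau N$ strained partners. Fix one of them, $j_1$. By (A.1), at most $\kappa+N/8$ batch points are within $1/(8\kappa)$ of $x_{j_1}$. So we can choose a second such index $j_2$ with $\|x_{j_2}-x_{j_1}\|\ge1/(8\kappa)$ and $(j_1,j_2)$ not strained. Set
$$s=\frac{(D_{j_2}-D_{j_1})^\top(x_{j_2}-x_{j_1})}{\|x_{j_2}-x_{j_1}\|^2},\qquad e_j=D_j-D_{j_1}-s(x_j-x_{j_1}).$$
Then $|s|\le32\kappa\rho$ and $\|e_j\|\le66\kappa\rho$. Also $e_{j_1}=0$ and $\|e_{j_2}\|\le\tau\rho$. For every pair $(j,l)$ of distinct points, $P(e_j-e_l)=P(D_j-D_l)$.

Suppose $x_j$ is farther than $\sqrt\tau$ from the line through $x_{j_1}$ and $x_{j_2}$, and $j$ is strained with neither index. Then
$$\operatorname{dist}\big(e_j,\mathbb R(x_j-x_{j_1})\big)\le\tau\rho,\qquad\operatorname{dist}\big(e_j,\mathbb R(x_j-x_{j_2})\big)\le2\tau\rho.$$
Computing the area of the triangle in two ways shows that its angle at $x_j$ has sine at least $\sqrt\tau/(32\kappa)$. By (A.4), $\|e_j\|\le96\kappa\sqrt\tau\rho$.

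By (A.1), the remaining indices form a fraction at most $16\tau+\kappa/N+\kappa\sqrt\tau\le3\kappa\sqrt\tau$. The average of $\|e_j\|$ is therefore at most $C\kappa^2\sqrt\tau\rho\le\beta\rho/2$. ∎

### C.4 Proof of Proposition 1

For $t\le2$, the part of the unit ball within distance $t$ of a line is covered by $C/t$ balls of radius $2t$. Such a tube thus has mass at most $C\kappa_0t^2$.

All sample points in a tube of radius $t$ lie within $2t$ of the segment joining the first and last of them along its axis. Let $n(t)$ be the largest number of sample points in any such tube. Conditioning on the two endpoints shows that $n(t)-2$ is at most the maximum of $N^2$ conditionally binomial variables, each with mean at most $C\kappa_0Nt^2$.

By Bernstein's inequality and a union bound, with probability at least $1-1/N$,
$$n(2^i/N)\le C(\kappa_04^i/N+\log N)\qquad\text{for }0\le i\le\log_2N.$$
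Moreover, $n(N^{-3/4})\le9$ except with probability $N^2(C\kappa_0N^{-1/2})^8\le1/N$. Using this second bound for $2^i\le N^{1/4}$, the sum in (2.1) is at most
$$2+\sum_{0\le i\le\log_2N}2^{1-i}\,n(2^i/N)\le C\kappa_0.$$

If the second condition in (2.1) fails, one of $x_1,x_2,x_3$ is within $2/\kappa$ of the line through the other two. This has probability at most $C\kappa_0/\kappa$, which is below $0.005$ when $\kappa$ is a large multiple of $\kappa_0$.

Under the weaker hypothesis, tubes have mass at most $C\kappa_0t$. The same argument gives $n(2^i/N)\le C(\kappa_02^i+\log N)$, so the sum is at most $C\kappa_0\log N$. ∎

## D Parameter Selection for Specific Models

**Increasing links.** The identity link satisfies Assumption 2 with $\Delta=0$. All strictly increasing links produce the same comparisons as the identity, and hence the same decoder output. This proves Corollary 1.

**1-bit GCS.** Take $\Delta=1$. An interval of length $u$ contains the threshold with probability at most $\min\{1,\kappa u/2\}\le\kappa q(u)$. For an interval inside $[-3,3]$, the probability is at least $u/\kappa\ge q(u)/\kappa$. This proves Corollary 2.

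**Quantized GCS.** In both models, an interval of length $u$ contains a threshold with probability between $1-e^{-u/\Delta}$ and $\min\{1,u/\Delta\}$. Both quantities lie in $[q(u),2q(u)]$, and the output levels do not affect the comparisons. This proves Corollary 3.
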